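# Uniform convergence rates of the central path under state constraints

Claude

*Autonomous unpublished manuscript*

**Abstract**

The central path of ODE optimal control problems with free terminal state is studied in the maximum norm. The path is assumed to be bounded, to have controls continuous in time, and to satisfy uniform second order conditions. The controls then converge at the rate $\mu^{1/3}$. If the constraints are linearly independent, with state constraints of first order and inactive at the end points, the rate improves to $\sqrt{\mu\log(1/\mu)}$, unless two state constraints and a control constraint are nearly active at the same time. Strictly convex linear-quadratic examples show that the logarithm cannot be removed and that, for data Lipschitz in time, the exponent $1/3$ cannot be raised. For every finite degree of smoothness of the data, the exponent can be smaller than $1/2$.

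**Keywords:** central path, state constraints, maximum norm estimates, lower bounds

**MSC (2020):** 49M15, 49K40, 90C51

## 1 Introduction

Error estimates for the central path of an optimal control problem are of two kinds. Estimates in $L_2$ follow from coercivity and the size of the duality gap. They give the rate $\sqrt\mu$ in the barrier parameter $\mu$ and hardly depend on the type of the constraints. Estimates in $L_\infty$, the space in which pathfollowing is analyzed in [9], need pointwise information, and here the type matters.

- *Control constraints.* Weiser [9, Theorem 3.9] proves the rate $\sqrt\mu$ in $L_\infty$, without strict complementarity, and builds a linearly convergent method on it. Prüfert, Tröltzsch and Weiser [7] treat state constraints by regularizing them into mixed constraints.

- *State constraints.* In [9] the path is continued as long as it stays in a bounded set, but its convergence is left open. Schiela [8] obtains the rate $\sqrt\mu$ in the Hilbert space norm for convex problems. Malisani [5] proves convergence of primal and dual variables for ODE problems.

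The same gap between the two norms occurs in the perturbation theory for first order state constraints. Optimal controls are Lipschitz continuous (Hager [4]). Dontchev and Hager [2, 3] use this to pass from $L_2$ to $L_\infty$ by interpolation, which raises the error to the power $2/3$. The loss has been avoided under additional assumptions on the structure of the solution [1, 2]. For the central path, interpolation suggests the rate $\mu^{1/3}$. We know of no earlier result that decides whether this loss is real.

This paper shows that it is real, and that it comes from an interaction of the two types of constraints. Section 2 defines regular paths, essentially those that remain in the setting of [9, Theorem 3.3]. Section 3 proves the rate $\mu^{1/3}$ for them. Under an independence condition it also proves the rate $\sqrt{\mu\log(1/\mu)}$, provided two state constraints and a control constraint are never nearly active together. Nothing is assumed about the number or arrangement of contact arcs. Section 4 shows that the logarithm is needed for a single state constraint. It then gives the main example, with two state constraints and one control bound. For Lipschitz data its exponent is arbitrarily close to $1/3$, and for data as smooth as in [9] it rules out every exponent above $3/7$.

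**Notation.** A dot denotes the derivative in $t$ and a prime the derivative in $\mu$. The norm of $L_p$ is $\|\cdot\|_p$, and $W_p^k$ are the Sobolev spaces. Generic positive constants, written const, are independent of $\mu$ and $t$.

## 2 Problem setting

We consider

$$\min\int_0^T f(t,u,y)\,dt\quad\text{subject to}\quad \dot y=c(t,u,y),\quad y(0)=y_0,\quad g^u(u)\ge0,\quad g^y(t,y)\ge0. \tag{1}$$

The functions $f,c,g^u$ and their first and second derivatives in $(u,y)$ are assumed locally Lipschitz in $(t,u,y)$. Both $g^y$ and $\partial_yg^y$ are assumed to have locally Lipschitz first derivatives in $(t,y)$. This covers the problems of [9] without terminal constraints.

Let $g=(g^u,g^y)$, $\eta=(\eta^u,\eta^y)$ and $L=f-p\cdot c-\eta\cdot g$. The central path is defined by the state equation and

$$\partial_uL=0,\qquad \dot p=\partial_yL,\quad p(T)=0,\qquad \eta_ig_i=\mu,\quad g_i>0. \tag{2}$$

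This is equivalent to the Fischer-Burmeister formulation in [9]. Along the path we write

$$A=\partial_yc,\quad B=\partial_uc,\quad G=\partial_ug^u,\quad H=\partial_yg^y,\quad R=\partial_u^2L,\quad N=\partial_{uy}L,\quad Q=\partial_y^2L,$$

$$w=\eta/\sqrt\mu,\qquad W=\operatorname{diag}(w_i^2)=\operatorname{diag}(\eta_i/g_i),\qquad M=R+G^TW^uG,$$

and $\mathcal Q(\delta u,\delta y)=\int_0^T(\delta u\cdot R\,\delta u+2\,\delta u\cdot N\delta y+\delta y\cdot Q\,\delta y)\,dt$.

**Definition 2.1.** Let $(u,y,p,\eta)(\mu)$, $0<\mu\le\mu_0\le1/2$, be a central path that is continuously differentiable with values in $V=L_\infty\times W^1_\infty\times L_\infty\times L_\infty$, with each $u(\mu)$ continuous in $t$. It is *regular* if, for some $\alpha>0$,

1. it is bounded in $V$,
2. $M(t)\ge\alpha I$ for all $t$ and $\mu$,
3. for all $\mu$ and all solutions of $\delta\dot y=A\,\delta y+B\,\delta u$, $\delta y(0)=0$,
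$$\mathcal Q(\delta u,\delta y)+\|W^{1/2}(G\,\delta u,H\delta y)\|_2^2\ge\alpha\|\delta u\|_2^2.$$

Conditions 2 and 3 are the second order hypotheses of [9, Theorem 3.3], restricted to the path.

**Definition 2.2.** Given $\rho>0$, a constraint is *nearly active* at $(t,\mu)$ if its value there is at most $\rho$. A path satisfies the *independence condition* if for some $\rho>0$ and all $\mu$ the following hold.

1. No state constraint is nearly active at $t=0$ or $t=T$.
2. At every $t$, the matrix formed by the rows $G_j$ and $H_iB$ of the nearly active constraints has a right inverse of norm at most $1/\rho$.

The second part is the usual linear independence condition for first order state constraints [4].

## 3 The central path

We first show that independence keeps the multipliers of the state constraints bounded, and then derive the two upper bounds.

### 3.1 Boundedness

**Lemma 3.1.** *Suppose a path has all properties in Definition 2.1, except possibly the uniform bound on $\eta^y$. Then each $u(\mu)$ is Lipschitz continuous, and*

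$$|M\dot u-B^T\dot p|\le\mathrm{const}\quad\text{a.e.} \tag{3}$$

*Under the independence condition, the bounded matrix $S=HBM^{-1}B^TH^T$ satisfies $\xi\cdot S\xi\ge\mathrm{const}\,|\xi|^2$ for all $\xi$ supported on the nearly active state constraints.*

*Proof.* Insert $\eta_j^u=\mu/g_j^u(u)$ into $\partial_uL=0$. The resulting expression has the $u$-derivative $M$, and its barrier term depends on $u$ alone. Since $u$ is continuous, subtracting the equations at $t+h$ and $t$ gives

$$(M(t)+o(1))(u(t+h)-u(t))=(B(t)+o(1))^T(p(t+h)-p(t))+O(|h|)$$

as $h\to0$, with the last term uniform in $\mu$. As $p$ is Lipschitz and $M\ge\alpha I$, the first claim follows.

For the second, choose $d$ with $|d|\le|\xi|/\rho$ such that $H_iBd=\xi_i$ and $G_jd=0$ for the nearly active constraints. The other control constraints have weights $w_j^2\le\mu/\rho^2$, so $d\cdot Md\le\mathrm{const}\,|\xi|^2$. Now use $\xi\cdot S\xi\ge2\tau\,\xi\cdot HBd-\tau^2d\cdot Md$ with a small fixed $\tau>0$. □

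The next lemma allows a truncation level $\bar\eta$, which will be used to construct paths in Section 4.

**Lemma 3.2.** *Let $K\ge1$, $0<\bar\eta\le\infty$, and $s\in W^2_\infty(0,T)^m$ with $s_i(0),s_i(T)\ge\mu$. Put $\eta_i=\min(\bar\eta,\mu/s_i)$ where $s_i>0$ and $\eta_i=\bar\eta$ elsewhere, and assume $s>0$ if $\bar\eta=\infty$. Suppose that almost everywhere*

$$|\ddot s+S\eta|\le K,\qquad|S|\le K,$$

*and $\xi\cdot S\xi\ge|\xi|^2/K$ for all $\xi$ supported on $\{i:s_i<\mu\}$. Then $\eta$ is bounded by a constant depending only on $K$ and $m$.*

*Proof.* Let $K_1=K^2(\sqrt m+1)$. We may assume $\bar\eta>K_1+1$. The quantity $\xi_i=(\eta_i-1)_+$ is a nonincreasing, locally Lipschitz function of $s_i$ that vanishes for $s_i\ge\mu$. Let $F(s_i)$ be the integral of this function from $s_i$ to $\infty$, and let $\Phi=\sum_iF(s_i)$. Then $\dot\Phi=-\xi\cdot\dot s$. Since $|\eta-\xi|\le\sqrt m$,

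$$\ddot\Phi\ge-\xi\cdot\ddot s\ge|\xi|(|\xi|-K_1)/K\quad\text{a.e.}$$

Where $|\xi|\le K_1$, we have $s_i\ge\mu/(K_1+1)$ and thus $\Phi\le m\mu\log(K_1+1)$. Hence $\Phi$ is convex on each component of the open set where it exceeds this value. That set is empty because $\Phi(0)=\Phi(T)=0$. Finally, $F(s_i)\ge\mu(\log\eta_i-1)$, so $\eta_i\le e(K_1+1)^m$. □

**Corollary 3.3.** *If a path as in Lemma 3.1 satisfies the independence condition, its part with $\mu\le\rho$ is regular.*

*Proof.* Let $s(t)=g^y(t,y(t))$. Then $\ddot s-HB\dot u$ and $\dot p+H^T\eta^y$ are uniformly bounded. By (3), so is $\ddot s+S\eta^y$. Apply Lemma 3.2 with $\bar\eta=\infty$. □

### 3.2 Convergence

Put $E=\mu^{-1/2}$. Differentiation of the path equations in $\mu$ gives

$$\begin{aligned}
\dot y'&=Ay'+Bu',&y'(0)&=0,\\
\dot p'&=Qy'+N^Tu'-A^Tp'-H^T(\eta^y)',&p'(T)&=0,\\
B^Tp'&=Ru'+Ny'-G^T(\eta^u)',\\
\eta'&=Ew-Wg',&g'&=(Gu',Hy').
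\end{aligned} \tag{4}$$

The first estimate is the interpolation argument of [2, 3], applied to the central path.

**Theorem 3.4.** *Along a regular path, $(u,y)(\mu)$ converges to a Kuhn-Tucker point $(u_*,y_*)$, and*

$$\|u(\mu)-u_*\|_\infty+\|y(\mu)-y_*\|_{W^1_\infty}\le\mathrm{const}\,\mu^{1/3}.$$

*Proof.* Integrating the time derivative of $p'\cdot y'$ and using (4), we find

$$\mathcal Q(u',y')+\|W^{1/2}g'\|_2^2=E\int_0^Tw\cdot g'\,dt\le\mathrm{const}\,E\,\|W^{1/2}g'\|_2.$$

By condition 3 and $|\mathcal Q(u',y')|\le\mathrm{const}\,\|u'\|_2^2$, the left side dominates both $\|u'\|_2^2$ and $\|W^{1/2}g'\|_2^2$. Therefore

$$\|u'\|_2+\|y'\|_{W^1_2}\le\mathrm{const}\,E. \tag{5}$$

Thus $u(\mu)$ has a limit $u_*$ in $L_2$, with $\|u(\mu)-u_*\|_2^2\le\mathrm{const}\,\mu$. By Lemma 3.1 and the bound on $\dot p$, the functions $u(\mu)$ and $u_*$ are uniformly Lipschitz. If $\delta=\|u(\mu)-u_*\|_\infty$, then $|u(\mu)-u_*|\ge\delta/2$ on an interval of length $\mathrm{const}\,\delta$. Hence $\delta^3\le\mathrm{const}\,\mu$.

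The state equation gives the estimate for $y$. Along a subsequence, $p$ converges uniformly and $\eta$ weakly-$*$. Passing to the limit in (2) yields the Kuhn-Tucker conditions. □

To improve on this we need pointwise bounds for (4) that tolerate the large weights $W$. They come from a Green's function estimate that is uniform over all diagonal potentials.

**Lemma 3.5.** *Let $\Lambda$ be a symmetric $m\times m$ matrix with $K^{-1}I\le\Lambda\le KI$. Let $D=\operatorname{diag}(D_i)$ with $D_i\in L_\infty(\mathbb R)$, $D_i\ge1$. For every unit vector $e$ there is a function $\Gamma$, of class $W_2^2$ on each half-line, with*

$$\Lambda\ddot\Gamma=D\Gamma\quad(t\ne0),\qquad\Gamma(0+)-\Gamma(0-)=e,\qquad\dot\Gamma(0+)=\dot\Gamma(0-),$$

*such that*

$$\|\Gamma\|_\infty^2+\int_{\mathbb R}|t|\,\big(|\dot\Gamma|^2+\Gamma\cdot D\Gamma\big)\,dt\le C(m,K). \tag{6}$$

*If $m=1$, also $\|\dot\Gamma\|_1\le C(K)$.*

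*Proof.* For $x\in\mathbb R^m$ let $z$ minimize $\int_0^\infty(\dot z\cdot\Lambda\dot z+z\cdot Dz)\,dt$ subject to $z(0)=x$. Then $z\in W_2^2$ and $\Lambda\ddot z=Dz$. The minimum is $x\cdot P_+x$, where $P_+x=-\Lambda\dot z(0)$ and $P_+$ is symmetric.

The function $\Phi=\frac12z\cdot\Lambda z$ tends to zero at infinity, and $\ddot\Phi=\dot z\cdot\Lambda\dot z+z\cdot Dz\ge0$. It is therefore nonincreasing, and

$$\|z\|_\infty\le K|x|,\qquad\int_0^\infty t\,\ddot\Phi\,dt\le\Phi(0). \tag{7}$$

For $m=1$ it also follows that $z$ is monotone.

Let $\zeta_i\ge0$ be the scalar minimizer of $\int_0^\infty(\dot\zeta^2+D_i\zeta^2)\,dt$ with $\zeta(0)=1$. The minimum is

$$d_i^+=-\dot\zeta_i(0)=\int_0^\infty D_i\zeta_i\,dt>0.$$

Comparing the energies gives $P_+\ge K^{-1}\operatorname{diag}(d_i^+)$. Two integrations by parts give

$$(P_+x)_i=\int_0^\infty\big(\dot\zeta_i(\Lambda\dot z)_i+D_i\zeta_iz_i\big)\,dt=d_i^+(\Lambda x)_i+\int_0^\infty D_i\zeta_i\,(z-\Lambda z)_i\,dt.$$

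By (7), the $i$-th row of $P_+$ is bounded by $C(K)\,d_i^+$.

Define $P_-$ and $d_i^-$ in the same way on the negative half-line, where $P_-x=\Lambda\dot z(0)$. Let $\Delta=\operatorname{diag}(d_i^++d_i^-)$. The matrices $\Delta^{-1}P_\pm$ have bounded entries, and

$$\det\big(\Delta^{-1}(P_++P_-)\big)\ge K^{-m}.$$

By Cramer's rule,

$$x_+=\big(\Delta^{-1}(P_++P_-)\big)^{-1}\Delta^{-1}P_-e\qquad\text{and}\qquad x_-=x_+-e$$

are bounded in terms of $m$ and $K$. They satisfy $-P_+x_+=P_-x_-$. Let $\Gamma$ consist of the two minimizers with boundary values $x_\pm$. Then (7) proves (6), and monotonicity proves the last claim. □

**Lemma 3.6.** *Let $\Lambda$ be as above, $0<h\le1$, and let $w_i$ be measurable with $0\le w_i\le\bar w$, where $\bar w\ge2$. Suppose $z,\nu\in W_2^1(-h,h)^m$ satisfy*

$$\dot\nu_i+w_i^2z_i=r_i+w_ib_i,\qquad i=1,\dots,m.$$

*Then*

$$|\nu(0)|\le C(m,K,h)\Big(\sqrt{\log\bar w}\,\|b\|_\infty+\|r\|_2+\|z\|_\infty+\|\nu\|_2+\big\||t|^{-1/2}(\nu+\Lambda\dot z)\big\|_2\Big).$$

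*If $m=1$, the last term may be replaced by $\|\nu+\Lambda\dot z\|_\infty$.*

*Proof.* Extend $w$ by zero and use Lemma 3.5 with $D_i=1+w_i^2$. Let $\chi$ be a smooth cutoff supported in $(-h,h)$ and equal to $1$ near $0$. Integration by parts on both half-lines gives

$$-e\cdot\nu(0)=\int\Gamma\cdot\big(\chi(\dot\nu+Dz)+\dot\chi\nu\big)\,dt+\int\dot\Gamma\cdot\big(\chi(\nu+\Lambda\dot z)+\dot\chi\Lambda z\big)\,dt.$$

Lemma 3.5 directly bounds all terms except those containing $w_ib_i$. For these, split the integral at $|t|=1/\bar w$:

$$\int_{-h}^hw_i|\Gamma_i|\,dt\le2\|\Gamma\|_\infty+(2\log\bar w)^{1/2}\Big(\int|t|\,\Gamma\cdot D\Gamma\,dt\Big)^{1/2}.$$

Now (6) completes the proof. □

**Theorem 3.7.** *Let a regular path satisfy the independence condition. Suppose there is no $(t,\mu)$ at which two state constraints and a control constraint are all nearly active. Then*

$$\|u(\mu)-u_*\|_\infty+\|y(\mu)-y_*\|_{W^1_\infty}\le\mathrm{const}\,\sqrt{\mu\log(1/\mu)}.$$

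*The last hypothesis holds in particular if there are no control constraints, or if there is only one state constraint.*

*Proof.* Eliminating $(\eta^u)'$ from (4) gives

$$u'=M^{-1}(B^Tp'-Ny'+EG^Tw^u). \tag{8}$$

The vector $\xi=M^{-1}G^Tw^u$ is uniformly bounded. Indeed, $G^TW^uG=M-R\le\mathrm{const}\,M$, so $\xi\cdot M\xi=w^u\cdot G\xi\le\mathrm{const}\,(\xi\cdot M\xi)^{1/2}$. It therefore suffices to prove

$$\|p'\|_\infty\le\mathrm{const}\,E\sqrt{\log(1/\mu)}. \tag{9}$$

By (5) and (8) the same bound then holds for $u'$, and integration in $\mu$ gives the theorem.

First we localize. The constraint values are uniformly Lipschitz in $t$. Hence there is a fixed $h\le1$, with $T/h$ an integer, such that the following holds for every $t_0$. If $I$ is the set of state constraints with value at most $\rho/2$ at $t_0$, then on the window $\Omega_0=[t_0-h,t_0+h]\cap[0,T]$ we have $g_i^y\le\rho$ for $i\in I$ and $g_i^y\ge\rho/4$ for $i\notin I$. In particular $|(\eta_i^y)'|\le\mathrm{const}\,E$ on $\Omega_0$ for $i\notin I$. If $I\ne\emptyset$, the window contains neither $0$ nor $T$.

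For $t_1\in\Omega_0$ define

$$z=H_Iy',\qquad\nu(t)=\int_{t_1}^t(\eta_I^y)'\,d\tau,\qquad\hat p=p'+H_I^T\nu.$$

Let $S_I$ be the principal submatrix of $S$ for $I$. It is uniformly positive definite on $\Omega_0$ by Lemma 3.1. From (4) and (8),

$$\dot z=\omega-S_I\nu,\qquad\dot\nu_i+(w_i^y)^2z_i=Ew_i^y\quad(i\in I), \tag{10}$$

where

$$\omega=(\dot H_I+H_IA)y'+H_IBM^{-1}(B^T\hat p-Ny'+EG^Tw^u).$$

We have $|\omega|\le\mathrm{const}\,(E+|\hat p|)$ and $|\dot z|\le\mathrm{const}\,(E+|u'|)$. In the time derivative of $\hat p$, the terms containing $(\eta_I^y)'$ cancel. Consequently

$$|\nu|+|\dot{\hat p}|\le\mathrm{const}\,(E+|u'|+|\hat p|).$$

If $|p'(t_1)|\le\mathrm{const}\,E$, Gronwall's lemma and (5) give, with norms over $\Omega_0$,

$$\|\hat p\|_{W_2^1}+\|z\|_{W_2^1}+\|\omega\|_\infty+\|\nu\|_2+\|p'\|_2\le\mathrm{const}\,E. \tag{11}$$

For the window centered at $T$ we can take $t_1=T$. The resulting $L_2$ bound supplies a suitable $t_1$ in the window centered at $T-h$, and so on. After $T/h$ steps we have $\|p'\|_{L_2(0,T)}\le\mathrm{const}\,E$. Thus every window contains a suitable $t_1$, and (11) holds on all of them.

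Since $p'=\hat p-H_I^T\nu$, it remains to bound $\nu(t_0)$ when $I\neq\emptyset$. Note that $w_i\le\mathrm{const}\,E$.

Suppose $|I|=1$. In the time variable $\tau=\int_{t_0}^tS_I$, system (10) becomes

$$\nu+\frac{dz}{d\tau}=\frac\omega{S_I},\qquad\frac{d\nu}{d\tau}+\tilde w^2z=\tilde w\,\frac E{\sqrt{S_I}},\qquad\tilde w=\frac{w_I^y}{\sqrt{S_I}}.$$

The change of variables is uniformly bi-Lipschitz. The scalar case of Lemma 3.6, with $\Lambda=1$, gives $|\nu(t_0)|\le\mathrm{const}\,E\sqrt{\log(1/\mu)}$.

Suppose $|I|\ge2$. Then $g^u>\rho$ on $\Omega_0$. Hence $Ew_j^u=1/g_j^u$, the matrices $M^{-1}$ and $S_I^{-1}$, and all coefficients in $\omega$ are uniformly Lipschitz there. So $\|\omega\|_{W_2^1}\le\mathrm{const}\,E$. Apply Lemma 3.6, centered at $t_0$, to $z$ and

$$\tilde\nu=\nu-S_I^{-1}\omega=-S_I^{-1}\dot z,$$

with $\Lambda=S_I(t_0)^{-1}$, $b_i=E$ and $r=-\frac d{dt}(S_I^{-1}\omega)$. Because $|\tilde\nu+\Lambda\dot z|\le\mathrm{const}\,|t-t_0|\,|\dot z|$, we obtain the same bound for $\nu(t_0)$. This proves (9). □

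In the excluded case, switching control constraints destroy the uniform Lipschitz continuity of $S_I$. Then (10) is a system with rough coefficients. The construction in Section 4.3 exploits this, in the spirit of Meyers' singular solutions of elliptic equations [6].

## 4 Slowly converging paths

### 4.1 A class of model problems

Both examples have the form

$$\begin{gathered}\min\ J(u)=\int_0^T\Big(\tfrac12|u-\varphi|^2+a\cdot y\Big)\,dt\\ \text{subject to}\quad\dot y=B(u-\varphi),\quad y(0)=0,\quad y+\psi\ge0,\quad u_j\ge0\ \ (j\in\mathcal I).\end{gathered} \tag{12}$$

Here $B$ is constant, and its columns with index outside $\mathcal I$ span the state space. The data $\varphi\in W_\infty^1$, $\psi\in W_\infty^2$ and $a\in L_\infty$ are componentwise nonnegative, with

$$a\cdot\psi=0,\qquad\psi(0)>0,\qquad\psi(T)>0.$$

Feasible states satisfy $a\cdot y\ge0$ pointwise. Hence $J\ge0$ on the feasible set, and the unique solution is $u_*=\varphi$, $y_*=0$.

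Integration by parts replaces $a\cdot y$ in the cost by $p_*\cdot B(u-\varphi)$, where $p_*(t)=\int_t^Ta$. In this form (12) meets the smoothness assumptions of Section 2. For an integer $\kappa\ge1$, the problem is said to be *of class $\kappa$* if $\varphi,p_*,\dot\psi\in W_\infty^\kappa$.

Write $U=u-\varphi$, and put $\eta_j^u=0$ for $j\notin\mathcal I$. Stationarity then reads

$$U=B^T\pi+\eta^u,\qquad\pi(t)=\int_t^T(\eta^y-a)\,d\tau. \tag{13}$$

**Lemma 4.1.** *For small $\mu$, problem (12) has a unique central path. It is regular, satisfies the independence condition, and converges to $(\varphi,0)$. For the central control $u$ and any $\tilde u\in L_\infty$ with constraint values $\tilde g_i$,*

$$J(\tilde u)-J(u)\ge\mu\int_0^T\sum_i\Big(\frac{\tilde g_i}{g_i}-1\Big)\,dt. \tag{14}$$

*Proof.* Fix a finite $\bar\eta>\|a\|_\infty$. Given a continuous $\eta^y$ with components in $[0,\bar\eta]$, define $\pi$ by (13) and let $\xi=\varphi+B^T\pi$. Set

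$$u_j=\xi_j\quad(j\notin\mathcal I),\qquad u_j=\tfrac12\Big(\xi_j+\sqrt{\xi_j^2+4\mu}\Big)\quad(j\in\mathcal I).$$

This solves (13) with $\eta_j^uu_j=\mu$ for $j\in\mathcal I$. Compute $s=y+\psi$ and define a new $\eta^y$ from $s$ as in Lemma 3.2. The resulting map is continuous and compact, so it has a fixed point by Schauder's theorem.

At the fixed point, $(\eta_i^y-a_i)s_i\le\mu$ for either sign of $s_i$. Using $\varphi,\psi\ge0$ and $a\cdot\psi=0$, we get

$$\|U\|_2^2=\int_0^T\big((\eta^y-a)\cdot y+\eta^u\cdot U\big)\,dt\le n_gT\mu, \tag{15}$$

where $n_g$ is the number of constraints. Thus $s(0)$ and $s(T)$ are bounded away from zero for small $\mu$.

Moreover, $\dot u=\Theta\dot\xi$ with a diagonal matrix $0\le\Theta\le I$ whose entries outside $\mathcal I$ equal $1$. Hence $\ddot s+B\Theta B^T\eta^y$ is bounded independently of $\mu$ and $\bar\eta$, and $B\Theta B^T$ is uniformly positive definite. Lemma 3.2 bounds $\eta^y$ independently of $\mu$ and $\bar\eta$. For large $\bar\eta$ the truncation is inactive, and we obtain central points that are bounded in $V$. They are unique because the barrier functional is strictly convex.

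Conditions 2 and 3 of Definition 2.1 hold with $\alpha=1$. The energy identity in the proof of Theorem 3.4 shows that the homogeneous version of (4) has only the zero solution. The implicit function theorem, applied to the shooting map of the boundary value problem for $(y,p)$, therefore gives continuous differentiability in $\mu$. Independence follows from the assumption on $B$, and (15) identifies the limit.

Finally, (13) gives $DJ(u)(\tilde u-u)=\int\eta\cdot(\tilde g-g)\,dt$. Convexity of $J$ yields (14). □

For $\kappa\ge3$, these problems belong to the setting of [9] once time is rescaled and adjoined as a state. The hypotheses of [9, Theorem 3.3] then hold on every bounded set. There are no terminal constraints, the control Hessian is a positive multiple of the identity, and the variation of the time state vanishes on the nullspace of the state equation.

### 4.2 One state constraint

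**Theorem 4.2.** *For every $\kappa\ge1$ there is a problem (12) of class $\kappa$, with one state, one control and no control constraint, such that for all small $\mu$*

$$\|u(\mu)-u_*\|_\infty\ge\mathrm{const}\,\sqrt{\mu\log(1/\mu)}.$$

*Proof.* Take $T=5$, $B=1$, $\varphi=0$ and

$$\psi=(1-t)_+^{\kappa+1}+(t-4)_+^{\kappa+1},\qquad a=\big((t-1)(2-t)\big)_+^\kappa.$$

On $[1,4]$ we have $\dot y=u$, $\dot u=a-\eta$ and $\eta=\mu/y$. Let $\delta=\|u\|_\infty>0$ and $X=\delta^2/\mu$. For small $\mu$, define $\ell\in(0,1/2)$ by $\int_{2-\ell}^2a\,dt=3\delta$. By Theorem 3.4,

$$\ell^{\kappa+1}\le\mathrm{const}\,\delta\le\mathrm{const}\,\mu^{1/3}.$$

Since $\int_{2-\ell}^2\eta\,dt\ge\delta$, the minimum of $y$ on $[2-\ell,2]$ is at most $\mu\ell/\delta$. Thus

$$y(2)\le\mu\ell/\delta+\ell\delta=\ell\delta(1+X)/X.$$

On $[2,3]$ we have $a=0$ and $y(t)\le y(2)+\delta(t-2)$, so

$$2\delta\ge\int_2^3\frac\mu y\,dt\ge\frac\mu\delta\log\Big(1+\frac\delta{y(2)}\Big).$$

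By concavity of the logarithm,

$$2X\ge\log\Big(1+\frac X{(1+X)\ell}\Big)\ge\frac X{1+X}\log\Big(1+\frac1\ell\Big).$$

Therefore $2(1+X)\ge\log(1/\ell)\ge\mathrm{const}\,\log(1/\mu)$ for small $\mu$. □

### 4.3 Two state constraints and one control bound

On an initial arc of the next example, the barrier displaces the state by at least a multiple of $\sqrt\mu$. The displacement is then passed back and forth between the two states, over time intervals whose lengths halve. Each round multiplies it by nearly $1/\sqrt2$. The energy needed decreases from round to round, while the amplitude of the control grows.

Fix $\kappa\ge1$, $\theta\in(1/2,1/\sqrt2)$ and $0<\varepsilon\le1/3$. Take $T=5$, $\mathcal I=\{3\}$, and the dynamics

$$\dot y_1=\varepsilon U_1+U_2+\theta U_3/\varepsilon,\qquad\dot y_2=-U_2-U_3/\varepsilon. \tag{16}$$

Let $\ell_k=2^{-k}$, $t_0=1$ and $t_{k+1}=t_k+(1+3\varepsilon^2)\ell_k$. The limit $t_*$ satisfies $t_*<4$ and $t_*-t_k\le3\ell_k$. Divide $[t_k,t_{k+1}]$ into four consecutive intervals:

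| interval | length | role |
|---|---|---|
| $I_k^1$ | $\varepsilon^2\ell_k$ | $y_2$ is held at its bound |
| $I_k^2$ | $\ell_k$ | $U_2$ moves the displacement to $y_2$ |
| $I_k^3$ | $\varepsilon^2\ell_k$ | $y_1$ is held at its bound |
| $I_k^4$ | $\varepsilon^2\ell_k$ | $U_3$ moves the displacement to $y_1$ |

Fix a smooth function $\beta\ge0$ with support in $[0,1]$ and integral $1$. Let $\beta_k^i$ be its rescaling to $I_k^i$ with integral $1$, and put $\beta_{-1}^4=0$. Define

$$\Pi_k^1(t)=\int_t^T(\beta_k^2-\beta_{k-1}^4)\,d\tau,\qquad\Pi_k^2(t)=\int_t^T(\beta_k^4-\beta_k^2)\,d\tau.$$

These functions take values in $[0,1]$. The first equals $1$ on $I_k^1$ and vanishes on every $I_j^3$. The second equals $1$ on $I_k^3$ and vanishes on every $I_j^1$. With sums over $k\ge0$, the data are

$$\begin{aligned}
\varphi&=\Big(0,\ 0,\ \sum\ell_k^{\kappa+1}\beta_k^4\Big),\qquad a=\Big(\sum\ell_k^\kappa\beta_k^3,\ \sum\ell_k^\kappa\beta_k^1\Big),\\
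\psi_1&=\sum\ell_k^{\kappa+1}\Pi_k^1+(t-t_*)_+^{\kappa+1},\\
\psi_2&=\sum\ell_k^{\kappa+1}\Pi_k^2+(t-t_*)_+^{\kappa+1}+(1-t)_+^{\kappa+1}.
\end{aligned} \tag{17}$$

On $[t_k,t_{k+1}]$, the $j$-th derivatives of $\varphi$, $p_*$ and $\dot\psi$ are $O(\ell_k^{\kappa-j})$. Also $a\cdot\psi=0$ and $\psi(0),\psi(T)>0$. So (16) and (17) define a problem (12) of class $\kappa$.

From now on, $C$ and $c_0$ denote positive constants that depend only on $\theta$ and $\beta$, and in particular not on $\varepsilon$. Choose an integer $n\ge1$ with $(2\theta^2)^n\le\varepsilon^2$. The following comparison control removes a displacement at a cost independent of $\varepsilon$.

**Lemma 4.3.** *Let $\tau\in I_k^1$ and $0\le x\le\ell_{k+n}^{\kappa+1}$. There is a control $\tilde U$ supported in $[\tau,t_*]$ whose state $Y$, started from $Y(\tau)=(-x,0)$, vanishes for $t\ge t_*$. On $[\tau,T]$ it satisfies*

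$$Y+\psi\ge0,\qquad\tilde U_3+\varphi_3\ge0,\qquad a\cdot Y=0,\qquad\|\tilde U\|_2^2\le Cx^2/\ell_k.$$

*Proof.* Set

$$\tilde U_1=\frac{x\theta^n}\varepsilon\beta_{k+n}^2,\qquad\tilde U_2=x\sum_{j=0}^{n-1}\theta^j\beta_{k+j}^2,\qquad\tilde U_3=-\varepsilon x\sum_{j=0}^{n-1}\theta^j\beta_{k+j}^4.$$

For $t\ge\tau$, the solution of (16) is

$$Y_1=-x\sum_{j=0}^n\theta^j\,\Pi_{k+j}^1,\qquad Y_2=-x\sum_{j=0}^{n-1}\theta^j\,\Pi_{k+j}^2.$$

This gives $a\cdot Y=0$. Feasibility follows from $x\theta^j\le\ell_{k+j}^{\kappa+1}$ for $j\le n$. Finally,

$$\|\tilde U\|_2^2=\frac{x^2\|\beta\|_2^2}{\ell_k}\Big(\frac{(2\theta^2)^n}{\varepsilon^2}+2\sum_{j=0}^{n-1}(2\theta^2)^j\Big)\le\frac{Cx^2}{\ell_k}.\qquad\square$$

**Theorem 4.4.** *Let $\kappa\ge1$ be an integer and $r>\kappa/(2\kappa+1)$. There is a problem (12) of class $\kappa$, with three controls, two constrained states and one control bound, such that for all small $\mu$*

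$$\|u(\mu)-u_*\|_\infty\ge\mathrm{const}\,\mu^r.$$

*Its central path is regular and satisfies the independence condition.*

*Proof.* Choose $q\in(1/2,1)$ with $\kappa/(2(\kappa+1-q))\le r$, and then $\theta$ with $2^{-q}<\theta<2^{-1/2}$. We use (16) and (17) with a sufficiently small $\varepsilon$, depending only on $q$, $\theta$ and $\beta$. Lemma 4.1 gives the last assertion.

Let $(U,y)$ be the central point for a small $\mu$, and let $\delta=\|U\|_\infty$. By (13), $U_1=\varepsilon\pi_1$ and $U_2=\pi_1-\pi_2$. Together with (16), this gives

$$|\pi_i|\le2\delta/\varepsilon,\qquad|\dot y_i|\le3\delta/\varepsilon. \tag{18}$$

We measure the displacement by $Z=-(y_1+y_2)$ and $\hat Z=-(y_1+\theta y_2)$. These satisfy

$$\dot Z=-\varepsilon U_1+(1-\theta)U_3/\varepsilon,\qquad\dot{\hat Z}=-\varepsilon U_1-(1-\theta)U_2, \tag{19}$$

$$\hat Z=\theta Z-(1-\theta)y_1,\qquad Z=\hat Z-(1-\theta)y_2. \tag{20}$$

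Outside the intervals $I_k^4$ we have $U_3=u_3>0$. Let $\tau_k$ minimize $y_2$ on $I_k^1$, let $\hat\tau_k$ minimize $y_1$ on $I_k^3$, and put $Z_k=Z(\tau_k)$. Both minima are positive.

*Step 1: the initial displacement.* Let $x=\sqrt\mu$, which is at most $\ell_n^{\kappa+1}$ for small $\mu$. On $[0,1]$ use the constant control

$$\tilde U=\frac x{1-\theta}\,(0,-1,\varepsilon),$$

whose state is $(-xt,0)$. Continue it by Lemma 4.3 with $k=0$ and $\tau=1$. The result is feasible and has cost at most $C\mu$. Since $J(u)\ge0$ and all ratios in (14) are nonnegative,

$$\frac{\varepsilon\sqrt\mu}{1-\theta}\int_0^1\frac{dt}{U_3}\le C.$$

By the Cauchy-Schwarz inequality, there is $c_0>0$ with

$$\frac{1-\theta}\varepsilon\int_0^1U_3\,dt\ge2c_0\sqrt\mu.$$

Moreover, $\|U_1\|_1\le C\sqrt\mu$ by (15). For small $\varepsilon$, (19) therefore yields

$$Z_0\ge c_0\sqrt\mu,\qquad\delta\ge c_0\varepsilon\sqrt\mu. \tag{21}$$

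*Step 2: the states stay close to their bounds.* Put

$$\gamma=\min\big(c_0\varepsilon^2,\ 2^{-n(\kappa+1)}\varepsilon/12\big).$$

Let $k_*$ be the largest index with $\delta\le\gamma\ell_{k_*}^\kappa$. It exists for small $\mu$, since $\delta>0$ and $\delta\to0$ by Theorem 3.4. For $k\le k_*$, (21) gives $\sqrt\mu\le\varepsilon\ell_k^\kappa$. By (13) and (18),

$$\int_{I_k^1}\frac\mu{y_2}\,dt=\int_{I_k^1}\eta_2^y\,dt\ge\ell_k^\kappa-4\delta/\varepsilon\ge\ell_k^\kappa/2.$$

The same holds for $y_1$ on $I_k^3$. Both intervals have length at most $\ell_k/2$, so

$$y_2(\tau_k),\ y_1(\hat\tau_k)\le\mu\,\ell_k^{1-\kappa}\le\varepsilon\sqrt\mu\,\ell_k\qquad(k\le k_*). \tag{22}$$

Since $y_1(\hat\tau_k)>0$ and $\hat\tau_k-\tau_k\le2\ell_k$, (18) also gives

$$Z_k\le-y_1(\tau_k)\le6\delta\ell_k/\varepsilon\le\ell_{k+n}^{\kappa+1}\qquad(k\le k_*). \tag{23}$$

*Step 3: a local energy bound.* Suppose $k\le k_*$ and $Z_k\ge0$. Write $y(\tau_k)=(-x,\sigma)$, so that $x=Z_k+\sigma\ge0$. The interval $\Omega_k=[\tau_k,t_*+\ell_k]$ has length at most $4\ell_k$. Replace $U$ on $\Omega_k$ by the control of Lemma 4.3, which (23) permits, and keep $U$ elsewhere. We apply (14) to this competitor.

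Before $\tau_k$, the integrand in (14) vanishes. On $\Omega_k$ the new state is $\tilde y=Y+(0,\sigma)$. All three constraints hold there, so the integrand is at least $-3$.

After $\Omega_k$, the controls agree, $a=0$, and $\tilde y-y$ is constant. By (18) and (23),

$$|\tilde y_i-y_i|\le x+12\delta\ell_k/\varepsilon\le2\ell_k^{\kappa+1}.$$

As $\psi(t_*)=0$, we have $y_i(t_*)>0$. For $t\ge t_*+\ell_k$ it follows that

$$y_i+\psi_i\ge(t-t_*)^{\kappa+1}-3\delta(t-t_*)/\varepsilon\ge\tfrac12(t-t_*)^{\kappa+1}.$$

Each state constraint thus contributes at least $-4\ell_k$ to the integral over $[t_*+\ell_k,T]$. Altogether, (14) gives

$$\int_{\Omega_k}\Big(\tfrac12|U|^2+a\cdot y\Big)\,dt\le\frac{Cx^2}{\ell_k}+\sigma\int_{\Omega_k}a_2\,dt+20\mu\ell_k.$$

Here $a\cdot y\ge0$. Also $\int_{\Omega_k}a_2\,dt\le2\ell_k^\kappa$, so by (22) the middle term on the right is at most $2\mu\ell_k$. Using (22) once more for $x=Z_k+\sigma$, we arrive at

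$$\sqrt{\ell_k}\,\|U\|_{L_2(\Omega_k)}\le C\big(Z_k+\sqrt\mu\,\ell_k\big). \tag{24}$$

*Step 4: one round.* Suppose $k<k_*$ and $Z_k\ge0$. On $[\tau_k,\hat\tau_k]$, where $U_3>0$, integrate the equation for $Z$ in (19). On $[\hat\tau_k,\tau_{k+1}]$ integrate the equation for $\hat Z$. Converting between the two quantities by (20), we obtain

$$Z_{k+1}\ge\theta Z_k-\varepsilon\int_{\tau_k}^{\tau_{k+1}}|U_1|\,dt-\int_{\hat\tau_k}^{\tau_{k+1}}|U_2|\,dt-y_1(\hat\tau_k)-y_2(\tau_{k+1}).$$

The two intervals of integration lie in $\Omega_k$ and have lengths at most $2\ell_k$ and $3\varepsilon^2\ell_k$. Both integral terms are therefore at most $2\varepsilon\sqrt{\ell_k}\,\|U\|_{L_2(\Omega_k)}$. By (22) and (24),

$$Z_{k+1}\ge(\theta-C\varepsilon)Z_k-C\varepsilon\sqrt\mu\,\ell_k. \tag{25}$$

*Step 5: conclusion.* Take $\varepsilon$ so small that $\theta-C\varepsilon(1+1/c_0)\ge2^{-q}$, with $C$ from (25). Since $\ell_k\le\ell_k^q$, induction from (21) and (25) gives

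$$Z_k\ge c_0\sqrt\mu\,\ell_k^q\qquad(0\le k\le k_*).$$

Comparison with (23) at $k=k_*$ shows that $\ell_{k_*}^{\kappa+1-q}\ge c_0\sqrt\mu$. By maximality of $k_*$,

$$\delta>\gamma2^{-\kappa}\ell_{k_*}^\kappa\ge\mathrm{const}\,\mu^{\kappa/(2(\kappa+1-q))}\ge\mathrm{const}\,\mu^r.\qquad\square$$

With $\kappa=1$, Theorem 4.4 shows that the exponent in Theorem 3.4 is optimal for the problems of Section 2, even under the independence condition. It also shows that the configuration excluded in Theorem 3.7 has to be excluded.

With $\kappa=3$, it shows that [9, Theorem 3.9] cannot be extended to state constraints with any exponent above $3/7$. This holds even for strictly convex problems with independent constraints and multipliers bounded in $L_\infty$. In particular, the estimate $\|u'(\mu)\|_\infty\le\mathrm{const}\,\mu^{-1/2}$, on which the step size analysis in [9, Section 4] rests, can fail by a power of $\mu$ although no Dirac measures occur.

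Two questions are not settled here. For problems of class $\kappa\ge2$, the best exponent is only located between $1/3$ and $\kappa/(2\kappa+1)$. Moreover, both examples contain arcs on which a constraint and its multiplier vanish together. This is permitted in [9], but the optimal rates under strict complementarity may be better.
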